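# CODED MANIFOLDS STAY HARD AT THE LARGEST REACH THEIR DIMENSION ALLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How flat, and how high-dimensional, can a data manifold be while shallow networks remain hard to learn on it? Dewasurendra recently gave a closed curve in $[0,1]^n$ of reach $\Theta(\sqrt n)$ on which learning takes $\tau^2e^{\Omega(n)}$ statistical queries of tolerance $\tau$. That theorem is confined to intrinsic dimension one.

We determine the joint tradeoff between dimension, reach, and query cost. A closed $k$-manifold in $[0,1]^n$ has reach at most

$$R_{n,k}=\min\Big\{\frac{\sqrt n}{2},\ \frac{n+\sqrt{n(n-k)}}{2k}\Big\}.$$

For every $k\le(1-\epsilon)n$, we construct connected closed $k$-manifolds of reach $\Omega(R_{n,k})$ on which linear-width one-hidden-layer ReLU networks are exponentially hard to learn from noise-free labels. When $k\ge C_\epsilon\sqrt n$, the reach can be $(1-\epsilon)R_{n,k}$, so the leading constant is optimal. In particular, hardness at reach $\Theta(\sqrt n)$ extends to dimension $\Theta(\sqrt n)$ and no further. At every smaller reach $R$, wider networks require $\tau^2(\sqrt n/R)^{\Omega(n)}$ queries, and a matching learner shows that this exponent has the correct order. Inputs follow the volume measure, which is efficiently samplable.

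## 1 INTRODUCTION

A quantitative manifold hypothesis usually has two parameters. Intrinsic dimension counts the local degrees of freedom of the data. Reach limits how sharply the manifold bends and how closely it returns to itself. We ask what the two parameters together imply for learning.

Kiani et al. (2024) proved that shallow ReLU networks can be hard to learn on manifolds in $[0,1]^n$ of reach $O(n^a)$, for any $a<1/2$. Dewasurendra settled the endpoint by passing a Gray curve through a small-bias code. The resulting closed curve has reach $\Theta(\sqrt n)$ and forces $\tau^2e^{\Omega(n)}$ statistical queries (SQ).

Two gaps remain. The first concerns dimension. One can multiply the hard curve by a round sphere, or multiply $k$ curves that use $n/k$ coordinates each. Both give closed $k$-manifolds, but their reach is only $O(\sqrt{n/k})$. The second gap concerns the exponent. There are only $2^n$ Boolean parities, so they cannot show that learning becomes still harder as the reach decreases.

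We close both gaps. The correct scale of reach is $\min\{\sqrt n,n/k\}$. To see where $n/k$ comes from, note that every $k$-dimensional tangent space contains a unit vector with some coordinate at least $\sqrt{k/n}$. The geodesic in that direction must level off before it leaves the cube. An exact version of this argument gives the bound $R_{n,k}$.

The main geometric step shows that this one-coordinate obstruction is asymptotically the only one when $k\gg\sqrt n$. We take a sphere in a random subspace, with radius too large to fit in the cube, and clip each coordinate smoothly. The clipping profile imitates the extremal geodesic. Few coordinates are clipped at any given point, and their contributions to curvature do not accumulate.

Hardness comes from a second factor, a curve that visits every word of a $q$-ary code. The curve stores its position in two registers and updates them in turn. One register always holds an exact codeword, so the minimum distance of the code controls the reach. Further coordinates display a slowly changing message, and the labels are the top bit of a linear form in that message modulo $q$.

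**Contributions.**

1. Exponential full-SQ hardness holds on closed manifolds of every dimension $k\le(1-\epsilon)n$, at a reach within a constant factor of the largest possible. This construction is explicit.
2. For $k\gg\sqrt n$, we find the largest reach of a closed $k$-manifold in the cube up to a factor $1+o(1)$. In the same range of $k$ as above, hardness persists arbitrarily close to it.
3. Throughout these ranges, the worst-case cost $Q/\tau^2$ of learning with $Q$ queries at reach $R$ is $(\sqrt n/R)^{\Theta(n)}$. For $R=n^a$ with $a<1/2$, the lower bound rises from $e^{\Omega(n)}$ to $n^{\Omega(n)}$.
4. On the explicit manifolds, Learning with Rounding (LWR) excludes all polynomial-time learners.

## 2 RELATED WORK

**Learning on manifolds.** The closest result is Theorem 1 of Dewasurendra, which is implied by the case $k=1$, $\Lambda=2$ of our Theorem 1. Using a code to create reach is that paper's idea. Keeping a message constant on long stretches of a curve goes back to Kiani et al. (2024). Our curve needs no small-bias property or restricted isometry, and this lets us use large alphabets.

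Table 1: Noise-free full-SQ lower bounds for one-hidden-layer networks on manifolds in $[0,1]^n$.

| Result | Manifold | Reach | Lower bound on $Q/\tau^2$ |
|---|---|---|---|
| Kiani et al. (2024) | fixed dimension | $O(n^a)$, $a<1/2$ | $\exp(n^{\Omega(1)})$ |
| Dewasurendra | closed, $k=1$ | $\Theta(\sqrt n)$ | $e^{\Omega(n)}$ |
| Theorem 1(a) | closed, $k\le(1-\epsilon)n$ | any $R\le cR_{n,k}$ | $(\sqrt n/R)^{\Omega(n)}$ |
| Theorem 1(b) | closed, $C\sqrt n\le k\le(1-\epsilon)n$ | any $R\le(1-\epsilon)R_{n,k}$ | $(\sqrt n/R)^{\Omega(n)}$ |

**Immersions with small curvature.** Gromov (2022) immerses Euclidean spaces in a ball by wrapping a subspace of small $\ell_4$ norm around a Clifford torus. His subspaces come from codes or from Figiel et al. (1977). Our Proposition 5 is that construction with a global chord estimate added, and it loses a constant factor. Related curvature bounds for balls and other domains appear in Petrunin (2024), Chodosh & Li (2026), and Raffaelli (2026). We know of no earlier sharp asymptotics for the cube.

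**Hard network families.** Our labels are LWR functions (Banerjee et al., 2012), and their pairwise independence is that of the hash family of Dietzfelbinger (1996). Chen et al. (2022) represent LWR functions with one hidden layer. The variance argument that converts pairwise independence into full-SQ hardness also follows their paper.

## 3 SETTING AND MAIN RESULTS

A *closed $k$-manifold* is a compact $C^\infty$ submanifold without boundary, of dimension $k\ge1$. Its normalized volume measure is $\mathcal D_M$. By Federer (1959, Theorem 4.18), $\operatorname{reach}(M)\ge R$ if and only if

$$\operatorname{dist}(x'-x,T_xM)\le\frac{\|x'-x\|^2}{2R}\qquad\text{for all }x,x'\in M.\tag{1}$$

Pairs at distance at least $2R$ satisfy (1) automatically. If two manifolds satisfy (1), so does their product, because $\sqrt{a^4+b^4}\le a^2+b^2$. For $0<\alpha\le1$, put

$$R_*(\alpha)=\frac1{2(1-\sqrt{1-\alpha})}=\frac{1+\sqrt{1-\alpha}}{2\alpha},\qquad R_{n,k}=\min\{\sqrt n/2,\ R_*(k/n)\}.$$

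Thus $\frac12\min\{\sqrt n,n/k\}\le R_{n,k}\le\min\{\sqrt n,n/k\}$.

Given a target $h$, a statistical query is a measurable function $\psi(x,y)\in[-1,1]$. The answer may be any number within $\tau$ of $\mathbb E\psi(X,h(X))$. A learner knows $M$, may output any measurable function, and must succeed with probability $2/3$ for every target and every valid oracle. Sampling *to $b$ bits* means coming within $2^{-b}$ of an exact sample, under some coupling, with probability at least $1-2^{-b}$.

**Theorem 1** (Hardness up to the largest reach)**.** *Fix $0<\epsilon\le1/2$. There are $c,C>0$, depending only on $\epsilon$, with the following property. Let $n\ge C$ and $1\le k\le(1-\epsilon)n$, and suppose that either*

*(a) $0<R\le cR_{n,k}$, or*

*(b) $k\ge C\sqrt n$ and $0<R\le(1-\epsilon)R_{n,k}$.*

*For every $\Lambda\in[2,\sqrt n/R]$, there are a connected closed $k$-manifold $M\subset[0,1]^n$ and a finite class $\mathcal H$ of one-hidden-layer ReLU networks such that:*

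1. *$\operatorname{reach}(M)\ge R$.*
2. *$\mathcal D_M$ can be sampled to $b$ bits in time $\operatorname{poly}(n,b,\log\Lambda)$.*
3. *The networks take values in $[-1,1]$ on $M$. Their widths, weights, and biases are at most $C\Lambda n$ in absolute value.*
4. *For every $0<\tau\le1$, learning $\mathcal H$ under $\mathcal D_M$ from noise-free labels to squared error $1/2$ requires at least*
$$c\,\tau^2\Lambda^{cn}$$
*queries of tolerance $\tau$.*
5. *If $\Lambda\le n^{1/5}$, the widths can be reduced to $Cn$ while keeping the bound in item 4 for all $\tau\ge e^{-\sqrt n}$.*

Taking $\Lambda=2$ gives linear width and exponential hardness at every tolerance. Taking $\Lambda=\sqrt n/R$ gives the largest bound. In case (a) the construction is deterministic. In case (b) it uses one Gaussian matrix, which works with probability $1-o(1)$ and is given to the sampler. In that case, time counts real arithmetic operations and evaluations of explicit one-variable functions.

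**Theorem 2** (Optimality)**.** *Let $M\subset[0,1]^n$ be a closed $k$-manifold with $\operatorname{reach}(M)\ge R>0$.*

1. *$R\le R_{n,k}$.*
2. *Put $\Lambda_0=\sqrt n/R$ and fix $a\ge1$. Under any distribution on $M$, the functions $M\to[-1,1]$ with Lipschitz constant at most $(n\Lambda_0)^a$ can be learned to squared error $1/16$ with $Q$ queries of tolerance $\tau$, where $Q/\tau^2\le\Lambda_0^{O(an)}$.*

The networks in Theorem 1 satisfy this Lipschitz condition with $a=2$. The two theorems therefore match in both reach and query exponent.

**Corollary 3** (Computational hardness under LWR)**.** *Assume that LWR with polynomial modulus has no polynomial-time algorithm. Let $k=k(n)\le(1-\epsilon)n$ be efficiently computable, and take the manifolds of Theorem 1(a) with $R=cR_{n,k}$ and $\Lambda=2$. Then polynomial-size one-hidden-layer ReLU networks cannot be learned under $\mathcal D_M$ in polynomial time to a sufficiently small constant squared error. The hypothesis may be any efficiently evaluable randomized predictor.*

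## 4 A CODED CURVE AND A CLIPPED SPHERE

The hard manifold is a product $\Gamma\times\Sigma$. The curve $\Gamma$ carries the labels, and the sphere $\Sigma$ supplies the other $k-1$ dimensions.

### 4.1 THE TWO-REGISTER CURVE

Let $N$ be large, let $L=\lfloor N/5\rfloor$, and let $q=2^\ell$ with $\ell\ge1$. The codes of Justesen (1972), padded with zeros, give a polynomial-time encoder $E:\{0,1\}^{2d}\to\{0,1\}^L$ with $c_0L\le d\le L/2$ and minimum Hamming distance at least $c_0L$. Here $c_0>0$ is universal.

Split the bits of an index $0\le i<q^{2d}$ into words $i^{(1)},\dots,i^{(\ell)}$ of length $2d$, and set

$$w_i=\sum_{j=1}^{\ell}2^{-j}E(i^{(j)})\in[0,1]^L.$$

Distinct indices give vectors that differ in at least $c_0L$ coordinates, each by at least $1/q$. Hence

$$\|w_i-w_{i'}\|\ge\sqrt{c_0L}/q\qquad(i\ne i').\tag{2}$$

The *message* $z_i\in\{0,\dots,q-1\}^d$ lists the base-$q$ digits of $\lfloor i/q^d\rfloor$. Indices are cyclic modulo $q^{2d}$.

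Fix a smooth step $\chi:[0,1]\to[0,1]$, built from $e^{-1/s}$, that is zero on $[0,3/4]$ and one near $1$. For $t=i+s$ with $0\le s<1$, define

$$W(t)=(1-\chi(s))w_i+\chi(s)w_{i+1},\qquad Z(t)=\frac{(1-\chi(s))z_i+\chi(s)z_{i+1}}q.$$

Let $\Gamma\subset[0,1]^N$ be the image of $\mathbb R/q^{2d}\mathbb Z$ under the following map, padded with zeros:

$$\gamma(t)=\Big(Z(t),\ W(t),\ W(t+\tfrac12),\ \tfrac{1+\cos2\pi t}{2}\mathbf 1_L,\ \tfrac{1+\sin2\pi t}{2}\mathbf 1_L\Big).$$

The second and third blocks are the registers. They alternate like the two latches of a clocked flip-flop.

**Lemma 4** (Reach from code distance)**.** *The map $\gamma$ is a smooth embedding with speed $\Theta(\sqrt N)$, and $\operatorname{reach}(\Gamma)\ge c_1\sqrt N/q$. The constants are universal.*

*Proof.* Each coordinate has universally bounded first and second derivatives. Thus $\|\gamma'\|,\|\gamma''\|=O(\sqrt L)$. The last two blocks give

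$$\|\gamma'(t)\|\ge\pi\sqrt L,\qquad\|\gamma(t')-\gamma(t)\|\ge\sqrt L\,|\sin\pi(t'-t)|.$$

Write $|t-t'|$ for distance in $\mathbb R/q^{2d}\mathbb Z$. There are three cases.

If $|t-t'|\le1/4$, the squared chord is at least $4L|t-t'|^2$. By Taylor's theorem, the chord is within $O(\sqrt L|t-t'|^2)$ of the tangent line. So (1) holds with $R=\Omega(\sqrt L)$.

If $t-t'$ is at least $1/4$ from every integer, the chord has length at least $\sqrt{L/2}$.

In the remaining case, $|t-t'|>1/4$, but $t-t'$ is less than $1/4$ from an integer. Modulo one, the first register moves only during $(3/4,1)$ and the second only during $(1/4,1/2)$. These windows are $1/4$ apart, so one window contains neither $t$ nor $t'$. Its register rests at a codeword at both times. If the two codewords were equal, both times would lie in one resting interval of length $3/4$. The condition modulo one would then force $|t-t'|<1/4$, a contradiction. Hence the codewords differ and (2) applies.

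In the last two cases the chord has length $\Omega(\sqrt L/q)$, which gives (1) with $R=\Omega(\sqrt L/q)$. The chord is nonzero whenever $t\ne t'$, so $\gamma$ is an embedding. □

### 4.2 SPHERES OF MAXIMAL REACH

The first sphere has the correct order of reach in every dimension.

**Proposition 5** (Explicit sphere, after Gromov)**.** *For $2\le r\le N$, there is an explicit smoothly embedded $(r-1)$-sphere in $[0,1]^N$ of reach $\Omega(\min\{\sqrt N,N/r\})$. Its volume measure is samplable in polynomial time.*

Appendix A gives the proof. That construction spends two cube coordinates, a cosine and a sine, on each coordinate of a subspace. To obtain the optimal constant we spend only one.

**Proposition 6** (Clipped sphere)**.** *For $0<\eta\le1/10$ there is $C_\eta$ such that, whenever $C_\eta\sqrt N\le r\le N$, some smoothly embedded $(r-1)$-sphere $\Sigma\subset[0,1]^N$ satisfies*

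$$\operatorname{reach}(\Sigma)\ge(1-5\eta)R_*(r/N).$$

*Its volume measure is samplable in polynomial time, in the model of Theorem 1(b).*

The proof occupies Appendices B–D. Unless $\alpha=r/N$ is close to one, we take

$$\Sigma=\big\{(\tfrac12+\phi(y_i))_{i\le N}:\ y\in V,\ \|y\|=\rho\big\}.\tag{3}$$

Here $V$ is a random $r$-dimensional subspace, $\rho$ is a large multiple of $R_*(\alpha)$, and $\phi$ smoothly clips to $[-\frac12,\frac12]$. The cheapest way to move one coordinate by $s$ inside $V$ moves the others by about $\beta s$ in norm, where $\beta=\sqrt{(1-\alpha)/\alpha}$. Clipping that coordinate therefore produces the plane curve $s\mapsto(\beta s,\phi(s))$. We choose $\phi$ so that this curve turns with radius almost $R_*(\alpha)$.

When $\alpha$ is bounded below, only boundedly many coordinates are clipped at once, and the corresponding planes are almost orthogonal. When $\alpha$ is small, a sharp $\ell_4$ estimate controls all the clipped coordinates together.

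## 5 THE MESSAGE SURVIVES THE PRODUCT

Let $M=\Gamma\times\Sigma$ for a closed manifold $\Sigma$, or let $M=\Gamma$. Call a time $t\in[i,i+1)$ *good* if $z_i=z_{i+1}$. Call a point of $M$ good if its time is good. The first $d$ coordinates of such a point are exactly $z_i/q$.

**Lemma 7** (Spread of messages)**.** *Let $\theta=C_1q^{-d}$, for a sufficiently large universal $C_1$. Under $\mathcal D_M$, the bad points have mass at most $\theta$. So do the good points carrying any one message.*

*Proof.* The bad intervals are those with $i\equiv-1\pmod{q^d}$. For uniform $t$ they have probability $q^{-d}$, and the remaining probability is divided equally among the $q^d$ messages. The volume measure of $M$ is a product measure whose first factor is arclength. By Lemma 4, arclength has density $\Theta(1)$ relative to uniform $t$. □

To sample arclength on $\Gamma$, draw $t$ uniformly and accept with probability proportional to $\|\gamma'(t)\|$. The acceptance rate is bounded below. Each trial uses $O(\ell)$ encodings and evaluations of elementary functions.

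## 6 FULL-SQ HARDNESS FROM EXACT LABELS

Let $g$ be the continuous function of period one that equals $1$ on $[0,\frac12-\frac1q]$, equals $-1$ on $[\frac12,1-\frac1q]$, and is linear on the two remaining intervals. It satisfies $g(u+\frac12)=-g(u)$. For $s=(s_0,\dots,s_d)\in\{0,\dots,q-1\}^{d+1}$, set

$$h_s(x)=g(u_s(x)),\qquad u_s(x)=\frac{s_0}q+\sum_{j=1}^ds_jx_j.\tag{4}$$

On the cube, $0\le u_s\le dq+1$. The function $g$ has at most four breakpoints per period, and its slopes lie in $\{0,\pm2q\}$. Using one ReLU per breakpoint represents $h_s$ with width, weights, and biases $O(dq)$. Its Lipschitz constant is at most $2q^2\sqrt d$.

**Lemma 8** (Small correlations)**.** *For uniform $s$ and every measurable $f:M\to[-1,1]$,*

$$\mathbb E_s\big(\mathbb E_X[\mathbf 1_{\rm good}(X)f(X)h_s(X)]\big)^2\le\theta.$$

*Proof.* Let $x,x'$ be good points with messages $z\ne z'$. Their labels are signs. Choose $j$ with $z_j\ne z'_j$. Since $q$ is a power of two, some integer $a$ satisfies $a(z_j-z'_j)\equiv q/2\pmod q$. Add $a$ to $s_j$ and subtract $az'_j$ from $s_0$, both modulo $q$. This bijection fixes $h_s(x')$ and negates $h_s(x)$. Therefore $\mathbb E_sh_s(x)h_s(x')=0$.

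Now expand the square using independent $X,X'$. Only good pairs with equal messages contribute, and by Lemma 7 they have probability at most $\theta$. □

**Lemma 9** (Query bound, after Chen et al., 2022)**.** *Suppose $\theta\le1/200$. For each $s$, let $\tilde h_s:M\to[-1,1]$ agree with $h_s$ outside a set of mass at most $\min\{\tau/4,1/100\}$. Learning $\{\tilde h_s\}$ to squared error $1/2$ requires at least $\tau^2/(120\theta)$ queries of tolerance $\tau$.*

*Proof.* For $y=\pm1$, write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$ with $|\psi_0|,|\psi_1|\le1$. Call $\mathbb E\psi_0(X)$ its default answer. Then

$$\big|\mathbb E\psi(X,h_s(X))-\mathbb E\psi_0(X)\big|\le\big|\mathbb E[\mathbf 1_{\rm good}\psi_1h_s]\big|+2\theta.$$

By Lemma 8, the mean square of this quantity over $s$ is at most $10\theta$. Replacing $h_s$ by $\tilde h_s$ changes it by at most $\tau/2$. So the default answer is invalid for at most a $40\theta/\tau^2$ fraction of the indices $s$.

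Let the oracle give the default answer whenever it is valid. Fix the learner's coins and follow its run on default answers, which makes at most $Q$ queries. Let $f$ be the output of this run, clipped to $[-1,1]$. Clipping cannot increase the error. If $f$ has error at most $1/2$ for $\tilde h_s$, then

$$0.54\ge\mathbb E(f-h_s)^2\ge1-\theta-2\,\mathbb E[\mathbf 1_{\rm good}fh_s].$$

The last expectation is then at least $1/8$. By Lemma 8, this holds for at most a $64\theta$ fraction of the indices. Averaging over $s$ and the coins gives $2/3\le40Q\theta/\tau^2+64\theta$, and the bound follows. □

*Proof of Theorem 1.* Put $\eta=\epsilon^2/25$, $N_1=\lfloor\eta n\rfloor$, and $N_2=n-N_1\ge k$. We place $\Gamma$ in the first $N_1$ coordinates. Its reach is at least $c_2\sqrt n/q$, where $0<c_2\le1$ depends only on $\epsilon$.

We may assume $R\le c_2\sqrt n/2$. In case (a) this holds for small $c$. In case (b) it holds for large $C$, because $R\le n/k\le\sqrt n/C$. Let $q$ be the largest power of two not exceeding $\max\{2,c_2\Lambda\}$. Then $q\le\Lambda$ and $\operatorname{reach}(\Gamma)\ge R$. Moreover,

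$$q\ge\max\{2,c_2\Lambda/2\}\ge\Lambda^{c_3}$$

for some $c_3=c_3(\epsilon)>0$.

If $k=1$, take $M=\Gamma$. Otherwise take $M=\Gamma\times\Sigma$, where $\Sigma\subset[0,1]^{N_2}$ is a $(k-1)$-sphere. In case (a), Proposition 5 gives $\operatorname{reach}(\Sigma)\ge R$ once $c$ is small. In case (b), use Proposition 6. The ratios $\alpha=k/n$ and $\alpha'=k/N_2$ satisfy $\alpha\ge(1-\eta)\alpha'$ and $\alpha'-\alpha\le\eta$. Hence

$$\operatorname{reach}(\Sigma)\ge(1-5\eta)(1-\eta)(1-\sqrt\eta)R_*(\alpha)\ge(1-\epsilon)R_{n,k}.$$

The product is connected and closed, and it satisfies item 1. Sampling the factors independently gives item 2. The networks (4) satisfy item 3. Since $d=\Omega(\eta n)$, we have $q^d\ge\Lambda^{cn}$, and Lemma 9 with $\tilde h_s=h_s$ gives item 4.

For item 5, let $m_s$ be the mean of $u_s$ over a uniform message. Define $\tilde h_s$ by keeping $g$ on $[m_s-n,m_s+n]$ and extending it continuously by constants outside. This takes $O(n)$ ReLUs. For a uniform message, Hoeffding's inequality and $q\le n^{1/5}$ give

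$$\Pr(|u_s-m_s|>n)\le2\exp\big(-2n^2/(dq^2)\big)\le2\exp(-2n^{3/5}).$$

By Lemma 7, $\tilde h_s$ differs from $h_s$ on a set of mass $O(q^{-d}+e^{-2n^{3/5}})$. For large $n$ this is at most $e^{-\sqrt n}/4$, so Lemma 9 applies again. □

## 7 MATCHING UPPER BOUNDS

*Proof of Theorem 2, item 1.* Geodesics of a closed manifold extend for all time. Letting $x'\to x$ in (1) shows that each unit-speed geodesic $\sigma$ has $\|\sigma''\|\le1/R$.

Let $o$ be the center of the cube, and start a geodesic at a point of $M$ farthest from $o$. The second derivative of $\frac12\|\sigma-o\|^2$ there gives

$$0\ge1+\langle\sigma-o,\sigma''\rangle\ge1-\frac{\sqrt n}{2R}.$$

Thus $R\le\sqrt n/2$.

Next fix any $x\in M$, and let $P$ be the orthogonal projection onto $T_xM$. Since $\sum_i\|Pe_i\|^2=k$, there are an index $i$ and a unit tangent vector $v$ with $v_i\ge\sqrt{k/n}=\sin\vartheta$, where $0<\vartheta\le\pi/2$. Take the geodesic with $\sigma'(0)=v$. Its direction turns at rate at most $1/R$, so

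$$\sigma_i'(t)\ge\sin(\vartheta-|t|/R)\qquad(|t|\le R\vartheta).$$

Integrating gives $1\ge\sigma_i(R\vartheta)-\sigma_i(-R\vartheta)\ge2R(1-\cos\vartheta)$. This says $R\le R_*(k/n)$. □

*Proof of Theorem 2, item 2.* By item 1, $\Lambda_0\ge2$. Volume comparison in the ball circumscribing the cube shows that $M$ is covered by $(1+4\Lambda_0)^n$ balls of radius $R/4$ centered on $M$.

We refine this cover. For $x\in M$ and $t\le R/4$, inequality (1) puts $M\cap B(x,t)$ within $t/8$ of the tangent plane at $x$. A $t/2$-separated subset therefore projects to a $t/4$-separated subset of a $k$-ball of radius $t$. It has at most $9^k$ points. So each halving of the radius multiplies the size of the cover by at most $9^k$.

Put $B=(n\Lambda_0)^a$. Refining to radius $1/(20B)$ partitions $M$ into

$$I\le(1+4\Lambda_0)^n(1+20BR)^{4k}$$

cells, and the target varies by at most $1/10$ on each.

For every cell $A$, query $\Pr(X\in A)$ and $\mathbb E[Y\mathbf 1_A(X)]$ with tolerance $\tau=10^{-4}/I$. Predict the ratio of the second answer to the first, clipped to $[-1,1]$, or zero if the first answer is not positive. On a cell of mass at least $100\tau$, this is within $2/99$ of the conditional mean. The other cells have total mass at most $1/100$. The squared error is at most $(1/10+2/99)^2+4/100<1/16$.

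We have $Q/\tau^2=O(I^3)$ and $\log I=O(n\log\Lambda_0+ak\log(n\Lambda_0))$. It remains to check that $k\log n=O(n\log\Lambda_0)$. This is clear for $k\le n^{3/4}$. For larger $k$, item 1 gives $R\le n/k\le n^{1/4}$, and so $\Lambda_0\ge n^{1/4}$. □

## 8 CONDITIONAL HARDNESS FOR ALL EFFICIENT LEARNERS

We use the following result of Chen et al. (2022), in the form applied by Dewasurendra. Under the LWR assumption, polynomial-size one-hidden-layer ReLU networks on uniform inputs from $\{0,1\}^d$ admit no efficient improper learner with sufficiently small constant squared error.

*Proof of Corollary 3.* Here $q=2$ and $d=\Theta(n)$. Lift $z\in\{0,1\}^d$ by choosing a uniform good time with message $z$ and, if $k\ge2$, an independent point of $\Sigma$. For uniform $z$, the lifted point has density $O(1)$ relative to $\mathcal D_M$.

Given a Boolean example $(z,f(z))$, lift $z$ and accept with probability proportional to $\|\gamma'(t)\|$. The acceptance rate is constant. Accepted inputs follow $\mathcal D_M$ conditioned on being good, and their labels agree with the one-hidden-layer network $f(2x_1,\dots,2x_d)$. By Lemma 7, polynomially many such examples are within $2^{-\Omega(n)}$ in total variation of genuine examples.

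Run a learner for $\mathcal D_M$ on them. To predict at $z$, evaluate its hypothesis at a fresh lift of $z$. The Boolean error is at most a constant times the error under $\mathcal D_M$. This contradicts the cited result. □

## 9 DISCUSSION AND LIMITATIONS

The dimension $k\asymp\sqrt n$ separates two regimes. Below it, increasing the dimension changes neither the order of the largest reach nor the order of the query exponent. Above it, the cube forces reach of order at most $n/k$. In that regime, for $k\le(1-\epsilon)n$, hard manifolds exist at reach $(1-\epsilon)R_{n,k}$, while no closed manifold exists above $R_{n,k}$. A reach assumption that helps the learner must therefore be nearly impossible to satisfy.

The results have limits.

- For $k=O(\sqrt n)$ we obtain the optimal order of reach, but not its constant. The query exponents likewise match only up to constants.
- We do not obtain the full query exponent in codimension $o(n)$. There, a round sphere times the curve with $q=2$ in $n-k$ coordinates gives reach $1/2=(1-o(1))R_{n,k}$, once $n-k$ exceeds a constant. The resulting bound is only $\tau^22^{\Omega(n-k)}$.
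- The bound $R_{n,k}$ needs the absence of boundary, since convex sets have infinite reach.
- The manifolds are worst-case products, and the labels depend only on the curve factor.

### Reproducibility statement

The results are theoretical and use no computer calculations. Apart from standard concentration inequalities and the cited results stated where they are used, the proofs are contained in Sections 4–8 and Appendices A–D.

## REFERENCES

Noga Alon, László Babai, and Alon Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4):567–583, 1986.

Abhishek Banerjee, Chris Peikert, and Alon Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

Sitan Chen, Aravind Gollakota, Adam R. Klivans, and Raghu Meka. Hardness of noise-free learning for two-hidden-layer neural networks. In *Advances in Neural Information Processing Systems*, volume 35, 2022.

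Otis Chodosh and Chao Li. Immersions with small normal curvature. arXiv:2602.15728, 2026.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Pahan Dewasurendra. Coded manifolds preserve neural hardness at critical reach. Manuscript.

Martin Dietzfelbinger. Universal hashing and $k$-wise independent random variables via integer arithmetic without primes. In *STACS*, 1996.

Raaz Dwivedi, Yuansi Chen, Martin J. Wainwright, and Bin Yu. Log-concave sampling: Metropolis–Hastings algorithms are fast. *Journal of Machine Learning Research*, 20, 2019.

Herbert Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

Tadeusz Figiel, Joram Lindenstrauss, and Vitali Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.

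Yehoram Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

Misha Gromov. Curvature, Kolmogorov diameter, Hilbert rational designs and overtwisted immersions. arXiv:2210.13256, 2022.

Jørn Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 18(5):652–656, 1972.

Bobak T. Kiani, Jason Wang, and Melanie Weber. Hardness of learning neural networks under the manifold hypothesis. In *Advances in Neural Information Processing Systems*, volume 37, 2024.

Anton Petrunin. Gromov's tori are optimal. *Geometric and Functional Analysis*, 34, 2024.

Matteo Raffaelli. Normal curvature bounds for immersions into Riemannian domains. arXiv:2606.03659, 2026.

## A THE EXPLICIT SPHERE

This appendix proves Proposition 5. Put $m=\lfloor N/2\rfloor$. If $r>m$, a round sphere of radius $1/2$ suffices. Assume $r\le m$. We first construct an $r$-dimensional subspace $V\subset\mathbb R^m$ with

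$$\|v\|_4^2\le\kappa\|v\|^2\quad(v\in V),\qquad\kappa=32\max\{m^{-1/2},r/m\}.\tag{5}$$

If $m<32r$, any coordinate subspace works. Otherwise put $s=\min\{r,\lfloor m/(16r)\rfloor\}$. There is an explicit uniform sample space of at most $8s^2$ points that carries $s$ four-wise independent signs $\varsigma$ (Alon et al., 1986). These signs satisfy $\mathbb E\langle\varsigma,x\rangle^2=\|x\|^2$ and $\mathbb E\langle\varsigma,x\rangle^4\le3\|x\|^4$.

Split the $r$ input coordinates into $j=\lceil r/s\rceil\le2r/s$ blocks of size at most $s$. Give each block $\lfloor m/j\rfloor\ge8s^2$ output coordinates. Fill at least $m/(2j)$ of them with the values $\langle\varsigma,x\rangle$ over whole copies of the sample space, and normalize each block to be an isometry. The image $V$ satisfies $\|v\|_4^4\le(6j/m)\|v\|^4$. Either $j=1$, or $s\ge m/(32r)$ and $j\le64r^2/m$. Both cases give (5).

Apply $F(y)=(\cos y_i,\sin y_i)_{i\le m}$ to the sphere of radius $1/\kappa$ in $V$. For two points $y$ and $y'=y+v$ of this sphere, $\|v\|\le2/\kappa$. Hence

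$$\|F(y')-F(y)\|^2\ge\|v\|^2-\tfrac1{12}\|v\|_4^4\ge\tfrac23\|v\|^2.$$

The Taylor remainder $F(y')-F(y)-dF_yv$ has norm at most $\frac12\|v\|_4^2\le\frac\kappa2\|v\|^2$. The component of $v$ along $y$ has norm $\frac\kappa2\|v\|^2$, and $dF_y$ is an isometry. So the chord is within $\kappa\|v\|^2$ of the tangent space of the image. The image is therefore embedded, with reach at least $1/(3\kappa)$.

Scaling by $1/2$ and translating places it in the unit cube. Since $F$ preserves the Riemannian metric, the volume measure is the image of the uniform measure on a round sphere. □

## B THE CLIPPING PROFILE

We begin the proof of Proposition 6. Write $\alpha=r/N$. Appendix C fixes a constant $0<\alpha_0\le\eta^2$ depending only on $\eta$. If $\alpha>1-\alpha_0$, then $1/2\ge(1-\eta)R_*(\alpha)$, and a round sphere suffices. From now on $\alpha\le1-\alpha_0$, and all implied constants depend only on $\eta$. Set

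$$\bar R=(1-\eta)R_*(\alpha),\qquad\beta=\sqrt{\frac{1-\alpha}\alpha},\qquad\delta=\frac\eta8,\qquad\lambda=\frac{\sqrt{1-\alpha}}{\alpha\bar R}.$$

Since $0.45\le\alpha\bar R\le1$, we have $\sqrt{\alpha_0}\le\lambda\le3$.

Convolve the trapezoid $\min\{1,(1-\lambda(|s|-2\delta))_+\}$ with a fixed even smooth probability density supported in $[-\delta,\delta]$. Call the result $A$. Define $\phi$ by

$$\phi(0)=0,\qquad\phi'=\frac{\sqrt{1-\alpha}\,A}{\sqrt{1-\alpha A^2}}.$$

**Lemma 10** (Profile)**.** *The function $\phi$ is smooth and has the following properties.*

1. *$|\phi|\le1/2$ and $0\le\phi'\le1$. Also $\phi(s)=s$ for $|s|\le\delta$.*
2. *$|\phi''|\le1/(\alpha\bar R\sqrt{1-\alpha})$. Both $\phi''$ and $\phi'''$ are $O(1)$, and $\phi'(s)=0$ unless $|s|=O(1)$.*
3. *The plane curve $s\mapsto(\beta s,\phi(s))$ satisfies (1) with radius $\bar R$.*

*Proof.* The function $A$ is even, equals one on $[-\delta,\delta]$, and satisfies $0\le A\le1$ and $|A'|\le\lambda$. It lies below the trapezoid with $3\delta$ in place of $2\delta$. Therefore

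$$\sup|\phi|\le3\delta+\frac1\lambda\int_0^1\frac{\sqrt{1-\alpha}\,a}{\sqrt{1-\alpha a^2}}\,da=3\delta+\bar R\,(1-\sqrt{1-\alpha})=\frac{3\eta}8+\frac{1-\eta}2\le\frac12.$$

This gives item 1. Item 2 follows from $\phi''=\sqrt{1-\alpha}\,A'(1-\alpha A^2)^{-3/2}$ and the bounds on $\lambda$.

The sine of the plane curve's slope angle is $\sqrt\alpha A$. Its curvature is thus $\sqrt\alpha|A'|/\beta\le1/\bar R$. All its tangent directions lie in an angular interval shorter than $\pi/2$. Consequently it is the graph of a function $f$ over any one of its tangent lines, with $f(0)=f'(0)=0$.

In these coordinates the sine of the slope angle is $1/\bar R$-Lipschitz in the abscissa $x$. Integration gives $|f(x)|\le\bar R-\sqrt{\bar R^2-x^2}$ for $|x|\le\bar R$. So the graph avoids both open discs of radius $\bar R$ tangent to it at the origin. Equivalently, $2\bar R|f(x)|\le x^2+f(x)^2$ for all $x$, which is (1). □

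## C REACH OF THE CLIPPED SPHERE

Let $V$ be the column space of an $N\times r$ standard Gaussian matrix $G$, and let $P$ be the orthogonal projection onto $V$. Define $\Sigma$ by (3), with $\rho$ chosen below. The hypothesis of Proposition 6 implies $N\ge C_\eta^2$, so $N$ is as large as we need.

**A chord estimate.** Take $y,y'\in V$ of norm $\rho$, and write

$$v=y'-y,\qquad p_i=\phi'(y_i),\qquad D=\operatorname{diag}(p_i),\qquad\Delta=(\phi(y_i')-\phi(y_i))_i=Dv+\omega.$$

Let $S=\{i:\max(|y_i|,|y'_i|)>\delta\}$. Then $|S|\le2\rho^2/\delta^2$. Outside $S$ we have $p_i=1$, $\omega_i=0$, and $\Delta_i=v_i$. For every $i$, Taylor's theorem gives $|\omega_i|\le\frac12\|\phi''\|_\infty v_i^2$.

In both ranges of $\alpha$ below, we verify that

$$\|w_{S^c}\|^2\ge\frac{\alpha_0}2\|w\|^2\qquad\text{for all }w\in V\text{ and }|S|\le2\rho^2/\delta^2.\tag{6}$$

This makes the clipping map injective on the ball of radius $\rho$ in $V$, with injective derivative. Thus $\Sigma$ is an embedded sphere, with tangent space $T=D(V\cap y^\perp)$ at the image of $y$.

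For any $u\in V$, the vector $v+u-\rho^{-2}\langle v+u,y\rangle y$ lies in $V\cap y^\perp$. Since $\langle v,y\rangle=-\|v\|^2/2$ and $\|Dy\|\le\rho$,

$$\operatorname{dist}(\Delta,T)\le\|\omega-Du\|+\frac{\|v\|^2/2+|\langle u,y\rangle|}{\rho}.\tag{7}$$

**The range $\alpha\le\alpha_0$.** We use two Gaussian estimates (Gordon, 1985; Davidson & Szarek, 2001). Let $|\cdot|$ be a norm on $\mathbb R^N$ bounded by the Euclidean norm, and let $\mathbf g$ be a standard Gaussian vector. Each of the inequalities

$$\sup_{\|x\|=1}|Gx|\le\mathbb E|\mathbf g|+\sqrt r+t,\qquad\inf_{\|x\|=1}\|Gx\|\ge\sqrt N-\sqrt r-t$$

fails with probability at most $e^{-t^2/2}$.

Take $t=N^{1/4}\le\sqrt{r/C_\eta}$. Apply the first inequality to $\|w\|_4$, for which $\mathbb E\|\mathbf g\|_4\le(3N)^{1/4}$. Apply it also to $\max_{|S|\le\zeta N}\|w_S\|$, which is at most $(\zeta N)^{1/4}\|w\|_4$. With probability $1-o(1)$, every unit vector $w\in V$ satisfies

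$$\|w\|_4\le\sqrt\alpha\,\frac{1+3C_\eta^{-1/2}}{1-2\sqrt\alpha},\qquad\max_{|S|\le\zeta N}\|w_S\|\le\frac{(3\zeta)^{1/4}+2\sqrt\alpha}{1-2\sqrt\alpha}.$$

Choose $\zeta$ and $\alpha_0$ small in terms of $\eta$, and then $C_\eta$ large. For all $w\in V$ we obtain

$$\|w\|_4^2\le(1+\eta)\alpha\|w\|^2,\qquad\|w_S\|^2\le\eta\|w\|^2\quad(|S|\le\zeta N).\tag{8}$$

Set $\rho=\bar R/\eta$. Since $\bar R\le N/r$, we have $\rho^2/N\le(\eta C_\eta)^{-2}$. For large $C_\eta$, this gives $2\rho^2/\delta^2\le\zeta N$. Thus (6) holds, and $\|\Delta\|^2\ge(1-\eta)\|v\|^2$.

Use (7) with $u=0$. Lemma 10(2) and (8) give

$$\operatorname{dist}(\Delta,T)\le\frac{\|v\|_4^2}{2\alpha\bar R\sqrt{1-\alpha}}+\frac{\eta\|v\|^2}{2\bar R}\le\frac{1+3\eta}{1-\eta}\cdot\frac{\|\Delta\|^2}{2\bar R}.$$

By (1), the reach is at least $(1-\eta)^2(1+3\eta)^{-1}R_*(\alpha)\ge(1-5\eta)R_*(\alpha)$.

**The range $\alpha_0<\alpha\le1-\alpha_0$.** Here $\rho$ will be a constant depending only on $\eta$. The implied constants below do not depend on $\rho$.

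For a fixed unit vector $x$, concentration on the sphere gives $\Pr(|\|Px\|^2-\alpha|>t)\le2e^{-\Omega(Nt^2)}$. Apply this to all $e_i$ and $(e_i\pm e_j)/\sqrt2$. With probability $1-o(1)$, every entry of $P-\alpha I$ is at most $N^{-1/4}$ in absolute value. Every principal submatrix with $|S|\le2\rho^2/\delta^2$ then satisfies

$$\|P_{SS}-\alpha I\|_{\rm op}\le\xi,\qquad\xi=2\rho^2\delta^{-2}N^{-1/4}.\tag{9}$$

It follows that $\|w_S\|^2\le(\alpha+\xi)\|w\|^2$ for $w\in V$. Once $\xi\le\alpha_0/2$, this gives (6), together with

$$\|v\|^2=O(\|\Delta\|^2),\qquad\beta^2\|v_S\|^2\le(1+O(\xi))\|\Delta_{S^c}\|^2.\tag{10}$$

In this range, part of the remainder $\omega$ is tangential and must be removed. Define a vector $\nu$ supported on $S$ by

$$\nu_i=\frac{p_i\omega_i}{\alpha(\beta^2+p_i^2)},$$

and put $u=P\nu$. Note that $|\nu_i|\le|\omega_i|/\alpha_0$. Split the norm between $S$ and its complement, where $D$ is the identity. By (9),

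$$\begin{aligned}\|\omega-Du\|^2&=\|\omega_S-D_{SS}P_{SS}\nu_S\|^2+\nu_S^\top(P_{SS}-P_{SS}^2)\nu_S\\&=\sum_{i\in S}\big[(\omega_i-\alpha p_i\nu_i)^2+\alpha^2\beta^2\nu_i^2\big]+O(\xi)\|\omega\|^2\\&=(1+O(\xi))\sum_{i\in S}\frac{\beta^2\omega_i^2}{\beta^2+p_i^2}.\end{aligned}$$

The last step uses $\beta^2/(\beta^2+p_i^2)\ge1-\alpha\ge\alpha_0$.

The $i$th summand is the squared distance from the planar chord $(\beta v_i,\Delta_i)$ to the tangent line spanned by $(\beta,p_i)$. Lemma 10(3) bounds that distance by $(\beta^2v_i^2+\Delta_i^2)/(2\bar R)$. Bounding an $\ell_2$ norm by an $\ell_1$ norm and applying (10) yields

$$\|\omega-Du\|\le(1+O(\xi))\frac{\beta^2\|v_S\|^2+\|\Delta_S\|^2}{2\bar R}\le(1+O(\xi))\frac{\|\Delta\|^2}{2\bar R}.$$

Next, $\langle u,y\rangle=\langle\nu,y\rangle$ because $y\in V$. By Lemma 10(2), $\nu_i=0$ unless $|y_i|=O(1)$. Hence $|\langle u,y\rangle|=O(\|\omega\|_1)=O(\|v\|^2)$. Now (7) and (10) give

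$$\operatorname{dist}(\Delta,T)\le\big(1+O(\xi)+O(1/\rho)\big)\frac{\|\Delta\|^2}{2\bar R},$$

where we used $\bar R\le1/\alpha_0$. Choose $\rho$ large, and then $C_\eta$ large, so that the factor in parentheses is at most $1+\eta$. This proves the reach bound of Proposition 6. □

## D SAMPLING THE CLIPPED SPHERE

Clipping distorts volume, so the image of a uniform point need not be uniform on $\Sigma$. We correct this by log-concave sampling.

In both ranges of Appendix C, $P_{ii}\le2\alpha$. For small $\alpha$ this follows from (8), since $P_{ii}$ is the maximum of $w_i^2$ over unit vectors $w\in V$. In both ranges, $\rho^2/N$ can be made arbitrarily small by increasing $C_\eta$.

Let the columns of $B$ be an orthonormal basis of $V$. Its $i$th row has squared norm $P_{ii}$. For $x\in\mathbb R^r$ with $\|x\|\le1$, put $y=\rho Bx$ and

$$J(x)=B^\top\operatorname{diag}\big(\phi'(y_i)^2\big)B,\qquad U(x)=-\tfrac12\log\det J(x).$$

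By (6), $(\alpha_0/2)I\preceq J\preceq I$. Pulled back to the unit sphere, the volume measure of $\Sigma$ has density proportional to

$$e^{-U(x)}\sqrt{x^\top J(x)^{-1}x}.$$

The square root lies in $[1,\sqrt{2/\alpha_0}]$, so rejection sampling handles it. It suffices to sample the spherical density proportional to $e^{-U}$.

Differentiate along a unit direction $h$, and write $v=\rho Bh$. By Lemma 10(2), the first two derivatives of $(\phi')^2$ are $O(1)$. Consequently,

$$\|J'\|_F^2+|\operatorname{tr}(J^{-1}J'')|=O\Big(\sum_iv_i^2P_{ii}\Big)=O(\alpha\rho^2).$$

The identity $2U''=\operatorname{tr}((J^{-1}J')^2)-\operatorname{tr}(J^{-1}J'')$ now bounds the Hessian of $U$. Since $U$ vanishes near the origin, all of $|U|$, $\|\nabla U\|$, and $\|\nabla^2U\|_{\rm op}$ are $O(r\rho^2/N)$ on the unit ball.

Fix a smooth cutoff $\chi_0$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. Define on $\mathbb R^r$

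$$H(x)=\chi_0(\|x\|)\,U(x/\|x\|),\qquad F(x)=\frac r2\|x\|^2+H(x).$$

For large $C_\eta$, we have $|H|\le r/100$ and $\|\nabla^2H\|_{\rm op}\le r/2$. Thus $\frac r2I\preceq\nabla^2F\preceq\frac{3r}2I$, and $F$ is minimized at the origin.

For a strongly convex smooth potential with known minimizer and bounded condition number, the Metropolis random walk from a Gaussian start reaches total variation error $2^{-b}$ in $\operatorname{poly}(r,b)$ evaluations (Dwivedi et al., 2019). Apply this to $F$. Comparison with $\mathcal N(0,I/r)$ gives

$$\Pr_{x\propto e^{-F}}(\|x\|<1/2)\le e^{r/50}\big(e^{3/4}/4\big)^{r/2}\le\frac12.$$

Conditioned on $\|x\|\ge1/2$, the direction $x/\|x\|$ has density exactly proportional to $e^{-U}$. Both rejection steps have constant acceptance rates, so the total cost is polynomial in $N$ and $b$. This completes the proof of Proposition 6. □
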